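# The Exact Speed of Convergence to 4/3 for the Traveling Salesman Problem on 2-Edge-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Asymptotic Framework of Barta, Mastrolilli, Vercesi and Villa, a fractional negligible family of Traveling Salesman instances converges to a Chinese Postman Problem on a 2-edge-connected multigraph, whose optimum is at most $4/3$ times the total length. We ask how much of this ratio can be forced by $n$ cities, when both the multigraph and the positions of the cities are free. For every $n\ge 6$, the answer is exactly the number $\beta_n=4/3-2/n+O(1/n^2)$ that Benoit and Boyd conjectured to be the integrality gap of the subtour relaxation on $n$ nodes. This proves their conjecture within the class of $1/2$-triangle points, with a unique extremal vertex. It also gives, for every $n\ge8$, the exact form of the $4/3$ theorem of Monma, Munson and Pulleyblank. Two further results concern general vertices. Subdividing 1-edges at most triples the excess of the gap over $1$, and this factor is sharp. Moreover, there are vertices that are not fractional negligible and have gap at least $\beta_n-O(\log n/n^2)$.

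**Keywords:** Traveling Salesman Problem, Integrality Gap, 2-Edge-Connected Networks

## 1 Introduction

Given a metric cost $\mathbf c$ on the complete graph $K_n=(V_n,E_n)$, the *Traveling Salesman Problem* (TSP) asks for a cheapest Hamiltonian tour. We write $\mathrm{TSP}(\mathbf c)$ for its cost, and we allow distinct nodes to be at distance zero. The standard relaxation minimizes $\mathbf{cx}$ over the *subtour elimination polytope*

$$P^n_{\rm SEP}:=\{\mathbf x\in\mathbb R_{\ge0}^{E_n} : \mathbf x(\delta(v))=2\ \ \forall v\in V_n,\quad \mathbf x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V_n\}.$$

Following [1, 2], we attach a gap to each point and to each number of nodes:

$$\mathrm{Gap}^+(\mathbf x):=\max\left\{\frac{\mathrm{TSP}(\mathbf c)}{\mathbf{cx}}\ \middle|\ \mathbf c\ne\mathbf 0\text{ metric}\right\},\qquad \alpha_n:=\max_{\mathbf x\in P^n_{\rm SEP}}\mathrm{Gap}^+(\mathbf x).$$

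The $4/3$-conjecture [3] states that $\sup_n\alpha_n=4/3$. The known general upper bounds are only slightly smaller than $3/2$ [4, 5]. The bound $4/3$ has been proved for $1/2$-triangle points [6], half-integral cycle cut points [7], half-integral square points [8], and points with small support [2].

Benoit and Boyd [1] proposed a sharper statement. For a triple $\mathbf L=(L_1,L_2,L_3)$ of positive numbers, put

$$W(\mathbf L):=3+2\left(\frac1{L_1}+\frac1{L_2}+\frac1{L_3}\right),\qquad \beta(\mathbf L):=1+\frac1{W(\mathbf L)} .$$

For $n\ge6$, let $\beta_n$ be the maximum of $\beta(\mathbf L)$ over positive integer triples with sum $n-3$. The first values are $10/9,\ 9/8,\ 8/7,\ 7/6,\ 20/17$. The "envelope instances" show that $\alpha_n\ge\beta_n$, and the *Benoit–Boyd conjecture* asserts that $\alpha_n=\beta_n$. It is supported by exhaustive computations for small $n$ [1, 9], and by the work of Zhong [10], who established the upper bound when the optimal fractional solution is itself an envelope vertex.

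Barta, Mastrolilli, Vercesi and Villa [11] study the limit of $\mathrm{Gap}^+(\mathbf x)$ when the 1-edges of $\mathbf x$ are subdivided indefinitely. For the vertices that they call *fractional negligible*, the limit is a Chinese Postman ratio on a 2-edge-connected multigraph $\tilde{\mathbf x}$, and is therefore at most $4/3$. They build a family with limit $4/3$ from every 2-edge-connected cubic multigraph, and they propose to study the speed of convergence. They also ask whether every vertex attaining $\alpha_n$ is fractional negligible.

### Our contribution

We go in the opposite direction, from the limit object back to finite instances. The postman has to visit every point of a multigraph. *If only $n$ points have to be visited, and we may choose both the multigraph and the points, how long can the optimal tour be, relative to the total length?*

**Exact bounds.** For 2-edge-connected multigraphs and every $n\ge6$, the answer is $\beta_n$. Consequently, the Benoit–Boyd conjecture holds within the class of $1/2$-triangle points, which contains all the canonical constructions of [11], however they are subdivided. The envelope vertex with paths of nearly equal lengths is the only maximizer in this class. The previous bounds for these two settings were the constant $4/3$, due to Monma, Munson and Pulleyblank [12] and to Boyd and Carr [6]. We also obtain two related extremal functions, listed in Table 1.

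**Speed for general vertices.** We determine the sharp error term in the limit theorem of [11], uniformly over all vertices. We then construct vertices that are not fractional negligible, but whose gap is $4/3-2/n-O(\log n/n^2)$ or larger. Thus fractional negligibility is not needed to match the speed of the envelope instances to first order.

The Benoit–Boyd conjecture for arbitrary vertices, and the question of [11] on the maximizers, remain open.

### Outline

Section 2 collects definitions and known tools. Section 3 proves the bound for networks, and Section 4 derives the exact gaps. Section 5 deals with general vertices. Section 6 concludes with an open question.

## 2 Background material

As in [11], graphs have *nodes* and polytopes have *vertices*. All walks are closed. A *spanning walk* of a multigraph is identified with its edge multiplicities: all degrees are even, and the edges used connect all the nodes. With metric costs, a walk can be shortcut to a tour of any subset of its nodes at no extra cost.

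### 2.1 Preliminaries on the Asymptotic Framework

An edge $e$ is a *1-edge* of $\mathbf x\in P^n_{\rm SEP}$ if $x_e=1$, and is *fractional* if $0<x_e<1$. When $\mathbf x$ has fractional edges, its *1-paths* are the maximal paths of 1-edges. At each end node of a 1-path, the fractional edges have total value $1$. The connected components formed by the fractional edges are the *fractional components*.

**Definition 2.1** (From [11]) Let $\mathbf x$ be a fractional vertex of $P^n_{\rm SEP}$.

- The vertex $\mathbf x_k$ is obtained by giving every 1-path exactly $k$ internal nodes, and $\hat{\mathbf x}:=\mathbf x_0$.
- For costs $\hat{\mathbf c}\ge\mathbf 0$ on the support of $\hat{\mathbf x}$, let $\mathrm{TSP}_{\mathcal P}(\hat{\mathbf c})$ be the least cost of a spanning walk that uses every 1-edge. The maximum of $\mathrm{TSP}_{\mathcal P}(\hat{\mathbf c})/\hat{\mathbf c}\hat{\mathbf x}$ is $\widehat{\mathrm{Gap}}(\hat{\mathbf x})$.
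- The multigraph $\tilde{\mathbf x}$ is obtained from $\hat{\mathbf x}$ by contracting the fractional components. The maximum ratio between its Chinese Postman optimum and its total length, over non-negative lengths, is $\widetilde{\mathrm{Gap}}(\tilde{\mathbf x})$.

For any vertex, $\mathrm{Gap}_0^+(\mathbf x)$ is defined like $\mathrm{Gap}^+(\mathbf x)$, using only the metrics that vanish on the fractional edges.

**Theorem 2.2** (Restated from [11]) *For every fractional vertex $\mathbf x$,*

$$\mathrm{Gap}^+(\mathbf x)\le\widehat{\mathrm{Gap}}(\hat{\mathbf x})=\lim_{k\to\infty}\mathrm{Gap}^+(\mathbf x_k).$$

*Moreover, $\mathbf x$ is fractional negligible if and only if $\widehat{\mathrm{Gap}}(\hat{\mathbf x})=\widetilde{\mathrm{Gap}}(\tilde{\mathbf x})$.*

The last condition may be taken as the definition of fractional negligibility.

For a triple $\mathbf L$ of positive integers, the *envelope vertex* $\mathbf x(\mathbf L)$ consists of two triangles of $1/2$-edges, joined by three 1-paths with $L_1,L_2,L_3$ edges. It has $L_1+L_2+L_3+3$ nodes. We call $\mathbf L$ *balanced* if its entries differ by at most one.

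**Lemma 2.3** *A triple of positive reals with sum $s$ satisfies $\beta(\mathbf L)\le 4/3-2/(s+6)$. For $n\ge6$, the maximum defining $\beta_n$ is attained exactly by the balanced triples, and*

$$\frac43-\frac2{n+2}<\beta_n\le\frac43-\frac2{n+3}.$$

*In particular, $\beta_n$ is strictly increasing.*

*Proof* The inequality $\sum_i1/L_i\ge9/s$ gives the first claim and the upper bound on $\beta_n$. Strict convexity of $1/t$ identifies the integer maximizers.

The lower bound amounts to $\sum_i1/L_i<9/(n-4)$ for a balanced triple with sum $n-3$. This is immediate for $(a,a,a)$ and $(a+1,a,a)$. For $(a+1,a+1,a)$ it reads $(3a+1)^2<9a(a+1)$, which holds since $a\ge1$. $\square$

### 2.2 Preliminaries on 2-edge-connected multigraphs

Two edges of a 2-edge-connected multigraph are *in series* if they lie on exactly the same cycles. For distinct edges, this holds if and only if they form a cut. The equivalence classes are the *series classes*.

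For an edge set $A$ of a connected multigraph $N$, let $\kappa(A)$ be the number of components of $N-A$. The sets with $\kappa(A)=1$ are the independent sets of the cographic matroid, whose rank function is $|A|-\kappa(A)+1$. Edges in series are parallel elements of this matroid.

**Theorem 2.4** (Restated from [13]) *Every 2-edge-connected cubic multigraph has a random perfect matching that contains each edge with probability $1/3$.*

**Theorem 2.5** (Cographic case of [14]) *Let $B$ be a set of edges of a connected multigraph $N$. Suppose that $\mathbf q\in\mathbb R^B_{\ge0}$ satisfies $\mathbf q(A)\le|A|-\kappa(A)+1$ for all $A\subseteq B$. Then there is a random set $D\subseteq B$ such that $N-D$ is always connected and $\Pr(e\in D)=q_e$ for all $e\in B$.*

For a metric $\mathbf c$, let $\mathrm{2EC}(\mathbf c)$ be the least cost of a 2-edge-connected multigraph with node set $V_n$.

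**Theorem 2.6** (Restated from [12]) *The value $\mathrm{2EC}(\mathbf c)$ is attained by a graph in which every node has degree $2$ or $3$.*

## 3 Tours on 2-edge-connected networks

We begin with the idea of the proof. The bound $4/3$ is obtained in [6, 11, 12] by doubling one third of the edges. When there are finitely many cities, some of these edges can be deleted rather than doubled, as long as the walk stays connected. This kind of saving was exploited by Mömke and Svensson [15]. Keeping only a random spanning tree of the doubled edges is also a known device (see, e.g., [16]).

To obtain an exact bound, we must spread the savings over all the edges. At most one edge can be deleted from a series class, so a long class receives little saving per edge. We therefore double the two longest classes less often, and delete from the other classes in proportion to their sizes. A count of the series classes shows that these deletions are always compatible.

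Table 1 lists the resulting extremal functions.

| Reference | Quantity | Maximized over | Maximum | Range |
|---|---|---|---|---|
| Theorem 3.8 | $\mathrm{TSP}(\mathbf c)/\mathrm{Net}(\mathbf c)$ | non-zero metrics on $V_n$ | $\beta_n$ | $n\ge6$ |
| Theorem 4.3 | $\mathrm{Gap}^+(\mathbf x)$ | triangle points of $P^n_{\rm SEP}$ | $\beta_n$ | $n\ge6$ |
| Theorem 4.4 | $\mathrm{TSP}(\mathbf c)/\mathrm{2EC}(\mathbf c)$ | non-zero metrics on $V_n$ | $\beta_{n-2}$ | $n\ge8$ |
| Theorem 4.5 | $\mathrm{Gap}_0^+(\mathbf x)$ | vertices of $P^n_{\rm SEP}$ | $\beta_{n-6}$ | $n\ge12$ |

**Table 1** The exact maxima proved in this paper. See Definitions 3.1 and 4.2 for $\mathrm{Net}$ and for triangle points.

### 3.1 Formalization

We refer to the elements of $V_n$ as *cities*.

**Definition 3.1** (Network) Let $\mathbf c$ be a metric on $V_n$. A *network for $\mathbf c$* is a 2-edge-connected multigraph $N$ with lengths $\mathbf w\ge\mathbf 0$, together with a placement of the cities on its nodes, such that the distance in $N$ between any two cities $u,v$ is at least $c_{uv}$. A node may hold any number of cities, including none. We denote by $\mathrm{Net}(\mathbf c)$ the infimum of the total length $\mathbf w(N)$ over these networks.

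If we mark $n$ arbitrary points along the edges of a weighted limit multigraph $\tilde{\mathbf x}$, we obtain a network for the distances between those points. With trees in place of 2-edge-connected multigraphs, the definition gives the minimal fillings of [17].

We call a 2-edge-connected multigraph *reduced* if all its degrees are $2$ or $3$, and every series class has at least two edges.

**Lemma 3.2** *Let $n\ge3$. Every network for $\mathbf c$ can be replaced by a reduced network for $\mathbf c$, of no greater length, whose nodes of degree $2$ are exactly the $n$ cities.*

*Proof* Discard the loops. Replace each node by a cycle of zero-length edges, having one node for each incident edge and one node for each city placed there. A cycle on two nodes is a pair of parallel edges. The result is 2-edge-connected, the cities have degree $2$, and all other nodes have degree $3$.

Now repeat two operations as long as possible: delete an edge that lies in no cut of size two, or suppress a node of degree $2$ that is not a city, adding the lengths of its two edges. Both operations preserve 2-edge-connectivity and reduce the number of edges. Neither increases the total length or decreases a distance between cities. The two edges at a city form a cut, so every city keeps degree $2$. The final network is reduced. $\square$

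### 3.2 Doubling and deleting edges

Throughout Lemmas 3.3–3.5, we fix $n\ge6$ and a reduced multigraph $N$ that has at most $n$ nodes of degree $2$ and is not a cycle. Let

$$\rho:=|E(N)|-|V(N)|+1\ge2 .$$

Counting degrees shows that $N$ has $2\rho-2$ nodes of degree $3$ and at most $n+3\rho-3$ edges. Let $C_1,\dots,C_m$ be its series classes, with sizes $\ell_1\ge\dots\ge\ell_m\ge2$.

**Lemma 3.3** *We have $m\ge2\rho-1$, and consequently*

$$\sum_{i=1}^m(\ell_i-2)\le n-\rho-1. \tag{1}$$

*Proof* Build $N$ from a cycle by adding $\rho-1$ ears. All intermediate multigraphs are 2-edge-connected. As the maximum degree is $3$, each ear joins two distinct nodes whose current degree is $2$.

The initial cycle has one class. We claim that every ear increases the number of classes by at least two. Edges that were not in series remain so, because the cycle distinguishing them is still present. The edges of the ear are not in series with any old edge, because every old edge lies on an old cycle. Finally, let $u$ be an end of the ear. The two old edges at $u$ were in series. If they still formed a cut, the symmetric difference of this cut with $\delta(u)$ would be a bridge. Hence their class is split, which proves the claim.

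It follows that $m\ge2\rho-1$, and $\sum_i(\ell_i-2)=|E(N)|-2m\le n-\rho-1$. $\square$

We next choose the edges to be doubled. Call an edge set $J$ *admissible* if it satisfies the following conditions:

- all degrees of $N-J$ are even;
- $J$ is a union of at most $\rho-1$ series classes;
- $J$ contains no cut of size three.

**Lemma 3.4** *Let $0\le y_1\le y_2\le y_3$ have sum $1$. There is a random admissible set $J$ with*

$$\Pr(C_1\subseteq J)\le y_1,\qquad\Pr(C_2\subseteq J)\le y_2,\qquad\Pr(C_i\subseteq J)\le y_3\quad\forall i\ge3 .$$

*Proof* Suppress the nodes of degree $2$ and sample a perfect matching as in Theorem 2.4. Let $J_0$ be the union of the corresponding $\rho-1$ paths of $N$. Each edge belongs to $J_0$ with probability $1/3$.

The degrees of $N-J_0$ are $0$ or $2$. Thus an edge outside $J_0$ lies on a cycle of $N-J_0$, and this cycle contains its whole series class. So $J_0$ is a union of classes. There are at most $\rho-1$ of them, since each of the paths lies in one class. A cut of size three meets $N-J_0$ in an even number of edges, and hence meets $J_0$ in an odd number. This odd number has expectation $1$, so it always equals $1$. Therefore $J_0$ is admissible.

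Let $J_1$ be distributed as $J_0$ conditioned on avoiding $C_1$. This event has probability $2/3$, so every class lies in $J_1$ with probability at most $1/2$. Let $J_2$ be distributed as $J_0$ conditioned on avoiding both $C_1$ and $C_2$, an event of probability at least $1/3$.

Take $J$ to be $J_0$, $J_1$ or $J_2$ with probabilities $3y_1$, $2(y_2-y_1)$ and $y_3-y_2$, which sum to $1$. The probabilities in the statement are then at most $y_1$, $\ y_1+(y_2-y_1)$ and $y_1+(y_2-y_1)+(y_3-y_2)$, respectively. $\square$

To choose the edges to be deleted, we define a threshold $\tau\ge\ell_3\ge2$. If $\rho=2$, put $\tau:=\ell_3$. If $\rho\ge3$, then (1) gives $\ell_1+\ell_2+\ell_3\le n+2$, so by continuity there is a real number $\tau\ge\ell_3$ with

$$\max\{\ell_1,\tau\}+\max\{\ell_2,\tau\}+\tau=n+2. \tag{2}$$

In both cases, set $\lambda_i:=\max\{\ell_i,\tau\}$. Note that $\lambda_1\ge\lambda_2\ge\lambda_3$, and $\lambda_i=\tau$ for all $i\ge3$.

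**Lemma 3.5** *For every admissible set $J$, there is a random set $D\subseteq J$ such that $N-D$ is always connected, and $\Pr(e\in D)=1/\lambda_i$ whenever $e\in C_i\subseteq J$.*

*Proof* Let $B$ contain one representative edge from each class in $J$. Give the representative of $C_i$ the value

$$q_i:=\frac{\ell_i}{\lambda_i}=\frac{\min\{\ell_i,\tau\}}{\tau}\le1 .$$

We verify the hypothesis of Theorem 2.5. Let $A\subseteq B$ and $h:=|A|$. If $\kappa(A)=1$, the required inequality is $\mathbf q(A)\le h$, which is clear.

Suppose that $\kappa(A)\ge2$. The set $A$ contains no bridge, no two edges in series, and no cut of size three. Hence at least four edges leave every component of $N-A$, and

$$h\ge2\kappa(A)\ge4 .$$

Admissibility gives $\rho\ge h+1$. In particular (2) applies, and it can be rewritten as

$$\sum_{i=1}^m\big(\ell_i-\min\{\ell_i,\tau\}\big)=n+2-3\tau .$$

Since $\min\{\ell_i,\tau\}\ge2$ for every $i$, we deduce from (1) that

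$$\begin{aligned}
\tau\,\mathbf q(A)&\le2h+\sum_{i=1}^m\big(\min\{\ell_i,\tau\}-2\big)\\
&\le2h+(n-\rho-1)-(n+2-3\tau)\\
&\le3\tau+h-4 .
\end{aligned}$$

Using $\tau\ge2$ and $h\ge4$, we conclude that

$$\mathbf q(A)\le3+\frac{h-4}2=\frac h2+1\le h-\kappa(A)+1 .$$

Theorem 2.5 now provides a random subset of $B$ with marginals $q_i$ whose deletion leaves $N$ connected. Replace each selected representative by a uniformly random edge of its class. This exchanges parallel elements of the cographic matroid, so connectivity is preserved. Each edge of a class $C_i\subseteq J$ is selected with probability $q_i/\ell_i=1/\lambda_i$. $\square$

For a triple $\mathbf L$ of positive integers, let $\Theta(\mathbf L)$ be the graph formed by two *poles* and three internally disjoint paths between them, with $L_1+2$, $L_2+2$ and $L_3+2$ edges. It has $L_1+L_2+L_3+3$ nodes of degree $2$.

**Lemma 3.6** *Let $n\ge6$, and let $N$ be a reduced multigraph with at most $n$ nodes of degree $2$. There is a random spanning walk of $N$ in which every edge has expected multiplicity at most $\beta_n$. All these expectations are strictly smaller than $\beta_n$, unless $N=\Theta(\mathbf L)$ for a balanced triple with sum $n-3$.*

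*Proof* If $N$ is a cycle, traverse it once. Otherwise, sample $J$ by Lemma 3.4, with parameters to be fixed below, and then sample $D\subseteq J$ by Lemma 3.5. Use the edges outside $J$ once, the edges of $J\setminus D$ twice, and the edges of $D$ not at all. The degrees are even and $N-D$ is connected, so this is a spanning walk. An edge of $C_i$ has expected multiplicity

$$1+\Pr(C_i\subseteq J)\left(1-\frac2{\lambda_i}\right). \tag{3}$$

If $\tau=2$, take $(y_1,y_2,y_3):=(0,0,1)$. Then (3) equals $1$ for every $i$.

If $\tau>2$, put $\mathbf L:=(\lambda_1-2,\lambda_2-2,\lambda_3-2)$ and

$$y_i:=\frac1{W(\mathbf L)}\left(1+\frac2{L_i}\right)=\frac1{W(\mathbf L)}\cdot\frac{\lambda_i}{\lambda_i-2}\qquad(i=1,2,3).$$

These numbers are non-decreasing and have sum $1$. With this choice, (3) is at most $\beta(\mathbf L)$ for every $i$.

When $\rho\ge3$, equation (2) says that $\mathbf L$ has sum $n-4$. Lemma 2.3 then gives $\beta(\mathbf L)\le4/3-2/(n+2)<\beta_n$.

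When $\rho=2$, the multigraph consists of three paths between its two nodes of degree $3$. These paths are the series classes and $\lambda_i=\ell_i$, so $N=\Theta(\mathbf L)$. Here $\mathbf L$ is a positive integer triple with sum at most $n-3$. By Lemma 2.3, $\beta(\mathbf L)\le\beta_n$, with equality only if $\mathbf L$ is balanced and has sum $n-3$. $\square$

### 3.3 The exact ratio

The matching lower bound is known: it is the computation behind the path inequalities of [18] and the instances of [1]. We include it for completeness. From now on, every edge on the $i$-th path of $\Theta(\mathbf L)$ has length $1/L_i$, so that the total length is $W(\mathbf L)$.

**Lemma 3.7** *Every walk in $\Theta(\mathbf L)$ that visits all nodes of degree $2$ has length at least $W(\mathbf L)+1$.*

*Proof* Along each of the three paths, all multiplicities have the same parity. If it is odd, the $i$-th path contributes at least its length $1+2/L_i$. If it is even, at most one edge of the path is unused, since two unused edges would cut off the nodes between them. The contribution is then at least $2(L_i+1)/L_i=(1+2/L_i)+1$. The degree of a pole in the walk is even, so at least one path is even. $\square$

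**Theorem 3.8** *For every $n\ge6$ and every metric $\mathbf c$ on $V_n$,*

$$\mathrm{TSP}(\mathbf c)\le\beta_n\,\mathrm{Net}(\mathbf c).$$

*For every $n\ge6$, equality holds for some non-zero metric.*

*Proof* Given a network $(N,\mathbf w)$ for $\mathbf c$, apply Lemma 3.2 and then Lemma 3.6. Some outcome is a walk through all the cities of length at most $\beta_n\mathbf w(N)$. Listing the cities in the order of their first visits gives a tour, whose cost is no larger because the network distances dominate $\mathbf c$.

For equality, let $\mathbf L$ be balanced with sum $n-3$, and let $\mathbf c$ be the distance between the nodes of degree $2$ in $\Theta(\mathbf L)$. Then $\mathrm{Net}(\mathbf c)\le W(\mathbf L)$, while Lemma 3.7 gives $\mathrm{TSP}(\mathbf c)\ge W(\mathbf L)+1=\beta_nW(\mathbf L)$. $\square$

## 4 Exact gaps for a given number of nodes

By Theorem 3.8, an instance satisfies the Benoit–Boyd bound whenever it has a network no longer than the optimum of the relaxation. We now apply this principle to classes of points.

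### 4.1 Triangle points

**Lemma 4.1** *Let $\mathbf x$ be a fractional vertex such that $\tilde{\mathbf x}$ has a cut of size three, whose 1-paths have $L_1,L_2,L_3$ edges in $\mathbf x$. Then there is a metric $\mathbf c$ with $\mathbf{cx}\le W(\mathbf L)$ and $\mathrm{TSP}(\mathbf c)\ge W(\mathbf L)+1$. In particular, $\mathrm{Gap}^+(\mathbf x)\ge\beta(\mathbf L)$.*

*Proof* Associate the two sides of the cut with the poles of $\Theta(\mathbf L)$. Place the nodes of the three 1-paths, in order, on the nodes of degree $2$. Place every other node on the pole of its side, and let $\mathbf c$ be the resulting distance.

The 1-edges cost at most $3$ in total. A fractional edge costs at most the sum of the distances from its endpoints to the pole of their side. This distance is at most $1/L_i$ for an end node of the $i$-th path, and is zero for the nodes outside the three paths. Hence the fractional edges contribute at most $2\sum_i1/L_i$ to $\mathbf{cx}$. Lemma 3.7 gives the bound on $\mathrm{TSP}(\mathbf c)$. $\square$

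**Definition 4.2** (Triangle point) A point $\mathbf x\in P^n_{\rm SEP}$ is a *triangle point* if it is a sum of incidence vectors of edges and halves of incidence vectors of triangles.

The triangles need not be disjoint. The class contains the $1/2$-triangle vertices of [6], and hence the envelope vertices, the tetrahedron vertices [19], and the canonical constructions of [11] with 1-paths of arbitrary lengths.

**Theorem 4.3** *Let $n\ge6$. Every triangle point $\mathbf x\in P^n_{\rm SEP}$ satisfies $\mathrm{Gap}^+(\mathbf x)\le\beta_n$. Equality holds if and only if $\mathbf x$ is, up to relabeling the nodes, the envelope vertex $\mathbf x(\mathbf L)$ with $\mathbf L$ balanced.*

*Proof* Fix a decomposition as in Definition 4.2. Build a multigraph $N$ by keeping its single edges and replacing each triangle by a star with a new center.

Every term of the decomposition that contains a city $v$ contributes $1$ to $\mathbf x(\delta(v))=2$, so the cities have degree $2$ in $N$. Consider a cut of $N$ with cities on both sides. Every term whose cities are separated contributes $1$ to the corresponding cut of $\mathbf x$, and at least one edge to the cut of $N$. So this cut has at least two edges. A cut with only centers on one side has at least three. Thus $N$ is 2-edge-connected. It is reduced, because every edge is incident to a city of degree $2$.

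Let $\mathbf c$ be a metric. Give the single edges their costs. In the star of a triangle $uvz$, give the edge at $u$ the length

$$\tfrac12(c_{uv}+c_{uz}-c_{vz})\ge0,$$

and proceed symmetrically at $v$ and $z$. The path from $u$ to $v$ through the center has length $c_{uv}$. By the triangle inequality, $N$ is therefore a network for $\mathbf c$. Each star is half as long as the perimeter of its triangle, so the total length is $\mathbf{cx}$.

The multigraph $N$ does not depend on $\mathbf c$. Hence Lemma 3.6 gives $\mathrm{Gap}^+(\mathbf x)\le\beta_n$, with strict inequality unless $N=\Theta(\mathbf L)$ for a balanced $\mathbf L$. In that case $\mathbf x=\mathbf x(\mathbf L)$, and equality follows from Lemma 4.1. $\square$

This settles the comparison of speeds among the canonical constructions of [11]. The balanced envelope vertex is strictly the best for every $n$. On the other hand, any fixed canonical construction reaches $4/3-2/n-O(1/n^2)$ by Lemma 4.1, if the new nodes are spread evenly over the three 1-paths at one triangle.

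### 4.2 Spanning networks and costs vanishing on the fractional edges

The walks of Lemma 3.6 visit every node, but the bound only counts the nodes of degree $2$. This gives the exact form of the inequality $\mathrm{TSP}(\mathbf c)\le\frac43\,\mathrm{2EC}(\mathbf c)$ of [12].

**Theorem 4.4** *For $n\ge8$, the maximum of $\mathrm{TSP}(\mathbf c)/\mathrm{2EC}(\mathbf c)$ over the non-zero metrics on $V_n$ is $\beta_{n-2}$.*

*Proof* Take an optimal graph as in Theorem 2.6, and delete edges as long as it stays 2-edge-connected. The result is reduced. If it is a cycle, the ratio is $1$. Otherwise it has at least two nodes of degree $3$, and Lemma 3.6 applies with $n-2$ in place of $n$.

For the lower bound, let $\mathbf L$ be balanced with sum $n-5$, and place one city on every node of $\Theta(\mathbf L)$. Then $\mathrm{2EC}(\mathbf c)\le W(\mathbf L)$, and Lemma 3.7 completes the proof. $\square$

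**Theorem 4.5** *For $n\ge12$, the maximum of $\mathrm{Gap}_0^+(\mathbf x)$ over the vertices of $P^n_{\rm SEP}$ is $\beta_{n-6}$.*

*Proof* Let $\mathbf c$ be a metric that vanishes on the fractional edges of $\mathbf x$. Identify the nodes within each fractional component, which does not change the optimal tour cost. By the cut constraints, the 1-edges form a 2-edge-connected multigraph of cost $\mathbf{cx}$ spanning the remaining nodes.

If there is at most one fractional component, this multigraph is Eulerian, so $\mathrm{TSP}(\mathbf c)\le\mathbf{cx}$. Suppose that there are at least two. A node incident to a fractional edge is incident to at least two, so each component has at least three nodes. Hence at most $n-4$ nodes remain. We bring their number to exactly $n-4$ by adding copies of a node, attached by pairs of zero-cost edges. Theorem 4.4 then gives $\mathrm{TSP}(\mathbf c)\le\beta_{n-6}\,\mathbf{cx}$.

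For the lower bound, let $\mathbf L$ be balanced with sum $n-9$, and take the envelope vertex whose paths have $L_i+2$ edges. Map it onto $\Theta(\mathbf L)$, sending each triangle to a pole. The resulting metric vanishes on the fractional edges and satisfies $\mathbf{cx}\le W(\mathbf L)$, so Lemma 3.7 applies. $\square$

Since $\beta_{n-6}<\beta_n\le\alpha_n$, a cost attaining $\alpha_n$ at a vertex never vanishes on all of its fractional edges when $n\ge12$.

## 5 Speed of convergence for general vertices

### 5.1 A sharp error term for subdivision

For a vertex with $p$ 1-paths, the proof of Theorem 2.2 in [11] bounds the distance between $\mathrm{Gap}^+(\mathbf x_k)$ and its limit by $2p/k$. We remove the dependence on $p$ and find the optimal constant. The idea, suggested by the lengths of $\Theta(\mathbf L)$, is to charge the cost of one path edge for every use of a fractional edge at an end node.

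**Theorem 5.1** *Let $\mathbf x$ be a fractional vertex whose 1-paths all have at least $L\ge1$ edges. Then*

$$\widehat{\mathrm{Gap}}(\hat{\mathbf x})-1\le\left(1+\frac2L\right)\big(\mathrm{Gap}^+(\mathbf x)-1\big).$$

*In particular, for every fractional vertex and every $k\ge0$,*

$$\widehat{\mathrm{Gap}}(\hat{\mathbf x})-\mathrm{Gap}^+(\mathbf x_k)\le\frac2{k+3}\big(\widehat{\mathrm{Gap}}(\hat{\mathbf x})-1\big).$$

*The envelope family attains equality for every $k$.*

*Proof* Put $g:=\widehat{\mathrm{Gap}}(\hat{\mathbf x})$, and choose $\hat{\mathbf c}$ with $\hat{\mathbf c}\hat{\mathbf x}=1$ and $\mathrm{TSP}_{\mathcal P}(\hat{\mathbf c})=g$. For a 1-path $P$ of $\mathbf x$, let $\hat c_P$ be the cost of the corresponding 1-edge, and put $b_P:=\hat c_P/|E(P)|$. The sum $b:=\sum_Pb_P$ is at most $1/L$.

We assign lengths to the support of $\mathbf x$. Each edge of $P$ receives $b_P$. A fractional edge receives its $\hat{\mathbf c}$-cost, plus a surcharge $b_P$ for each endpoint that is an end node of a 1-path $P$. The shortest-path metric $\mathbf c$ satisfies $\mathbf{cx}\le1+2b$.

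Expand an optimal tour into a spanning walk of the support with length $\mathrm{TSP}(\mathbf c)$. Charge to each 1-path $P$ the length of its edges in the walk, together with the surcharges at its ends. Parity is constant along $P$, and at most one of its edges is unused, so there are three cases.

1. All multiplicities are odd. Each end then pays at least one surcharge, and the charge is at least $\hat c_P+2b_P$.
2. All multiplicities are even and positive. The walk must enter and leave $P$, and the charge is at least $2\hat c_P+2b_P$.
3. All multiplicities are even, and one is zero. The walk must enter and leave each of the two parts of $P$ through its end node. The charge is at least $(2\hat c_P-2b_P)+4b_P=2\hat c_P+2b_P$.

Keep the fractional edges of the walk, and replace $P$ by its 1-edge, used once in the first case and twice otherwise. This gives a feasible walk for $\mathrm{TSP}_{\mathcal P}(\hat{\mathbf c})$. Summing the charges shows that $\mathrm{TSP}(\mathbf c)\ge g+2b$. Therefore

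$$\mathrm{Gap}^+(\mathbf x)-1\ge\frac{g-1}{1+2b}\ge\frac{g-1}{1+2/L}.$$

The second inequality follows by applying the first one to $\mathbf x_k$, with $L=k+1$. For the envelope family, Theorem 4.3 gives $\mathrm{Gap}^+(\mathbf x_k)=\frac43-\frac2{3(k+3)}$, so $g=4/3$ and equality holds. $\square$

With $L=1$, the theorem says that subdivision at most triples the excess of the gap over $1$. For example, if $\mathrm{Gap}^+(\mathbf x)\le10/9$, then every subdivision of $\mathbf x$ satisfies the $4/3$-conjecture.

### 5.2 Fast convergence without fractional negligibility

We finally show that a logarithmic number of additional nodes can destroy the fractional negligibility of an envelope vertex, while barely changing its gap. Vertices with arbitrarily small positive coordinates are known from [20]. We use a chain that halves a coordinate with every four nodes.

Let $r\ge2$ and $\theta:=2^{-r}$. Start from an envelope vertex $\mathbf x=\mathbf x(\mathbf L)$ with $L_1\ge3$, and write its first 1-path as $p_0,u,\dots,v,z$. Remove the edges $p_0u$ and $vz$. For $i=1,\dots,r$, add a set of four nodes $Q_i=\{a_i,b_i,p_i,q_i\}$. Let $\mathbf x^*$ be the point obtained by adding the edges of Table 2.

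| Edges | Value | Range |
|---|---|---|
| $a_ip_i,\ \ b_iq_i$ | $1$ | $1\le i\le r$ |
| $p_{i-1}a_i,\ \ p_{i-1}b_i,\ \ p_iq_i$ | $2^{-i}$ | $1\le i\le r$ |
| $a_ib_i$ | $1-2^{-i}$ | $1\le i\le r$ |
| $q_ip_{i+1}$ | $1-2^{-i}$ | $1\le i<r$ |
| $q_ru,\ \ vz$ | $1-\theta$ | |
| $p_rv,\ \ uz$ | $\theta$ | |

**Table 2** The new edges of $\mathbf x^*$.

**Claim 5.2** *The point $\mathbf x^*$ is a vertex of the subtour elimination polytope, and its multigraph $\tilde{\mathbf x}^*$ is Eulerian.*

*Proof* The degree constraints are checked directly from Table 2.

For the cut constraints we shrink 1-edges, as in [21]. Suppose that all degrees are $2$ and that a cut separates the endpoints of a 1-edge. Either it is the cut of a single node, or one endpoint can be moved across without increasing its value. It is thus enough to check feasibility after merging the two endpoints, and the merged node again has degree $2$.

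Merge $a_i$ with $p_i$, and $b_i$ with $q_i$. The two resulting nodes are joined by total value $1$, so all of $Q_i$ can be merged. Then $p_0,Q_1,\dots,Q_r$ is a path of 1-edges, which we merge into $p_0$. What remains is $(1-\theta)\mathbf x+\theta\mathbf x'$, where $\mathbf x'$ is obtained from $\mathbf x$ by reversing the subpath from $u$ to $v$. Both points are envelope vertices, so $\mathbf x^*$ is feasible.

Next, consider a point in the smallest face containing $\mathbf x^*$. It vanishes outside the support of $\mathbf x^*$, equals $1$ on its 1-edges, and is tight on the cuts of the sets $Q_i$ and $Q_1\cup\{p_0\}$. Tightness means that $a_ib_i$ and $p_iq_i$ have total value $1$, and that $p_0a_1$ and $p_0b_1$ have total value $1$.

We determine the coordinates by induction on $i$. Suppose that we know the total value of $p_{i-1}a_i$ and $p_{i-1}b_i$, and also the value of $q_{i-1}p_i$ if $i\ge2$. The degree constraints at $a_i$ and $b_i$ force the first two values to be equal, and they determine the value of $a_ib_i$. Tightness of $Q_i$ determines that of $p_iq_i$. The degree constraint at $q_i$ fixes its last edge, and the one at $p_i$ fixes the total value of its remaining edges. This completes the inductive step.

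At the end, $q_ru$ and $p_rv$ are determined. The degrees of $u$ and $v$ then determine $uz$ and $vz$. Finally, the degree constraints force the value $1/2$ on both original triangles. The face is therefore a single point.

There are exactly two fractional components. One consists of $a_1$, $b_1$ and the triangle at $p_0$, and the other contains all remaining fractional edges. They are joined by four 1-paths: $a_1p_1$, $b_1q_1$, and the second and third paths of $\mathbf x$. All other 1-paths become loops, so $\tilde{\mathbf x}^*$ is Eulerian. $\square$

**Theorem 5.3** *For all integers $r\ge2$ and $n\ge4r+10$, there is a vertex $\mathbf x^*$ of $P^n_{\rm SEP}$ that is not fractional negligible and satisfies*

$$\mathrm{Gap}^+(\mathbf x^*)\ge\frac{\beta_{n-4r}}{1+2^{-r}} .$$

*In particular, as $n\to\infty$, there are such vertices with $\mathrm{Gap}^+(\mathbf x^*)\ge\beta_n-O(\log n/n^2)$.*

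*Proof* Apply the construction to a balanced triple $\mathbf L$ with sum $n-4r-3\ge7$, ordered so that $L_1\ge3$. Put $W:=W(\mathbf L)$. Take the metric of Lemma 4.1 for $\mathbf x(\mathbf L)$, and place all new nodes at the position of $p_0$. Since $c_{p_0v}\le1$ and $c_{uz}\le1$, we have

$$\mathbf{cx}^*\le W+2\theta,\qquad\mathrm{TSP}(\mathbf c)\ge W+1 .$$

As $W>2$, the ratio is at least $\beta(\mathbf L)/(1+\theta)$, which is the stated bound.

The ratio also exceeds $1$, because $2\theta<1$. On the other hand, $\widetilde{\mathrm{Gap}}(\tilde{\mathbf x}^*)=1$ by Claim 5.2. Theorem 2.2 shows that $\mathbf x^*$ is not fractional negligible.

Finally, choose $r:=\lceil2\log_2n\rceil$. Then $\theta\le1/n^2$, and Lemma 2.3 gives

$$\beta_n-\beta_{n-4r}\le\frac2{n-4r+2}-\frac2{n+3}=O\!\left(\frac{\log n}{n^2}\right).\qquad\square$$

## 6 Conclusion

We determined how much of the postman's ratio $4/3$ can be forced by $n\ge6$ cities on a 2-edge-connected network. The answer is the sequence that Benoit and Boyd obtained from computations on the subtour relaxation, although the question makes no reference to linear programming. In particular, their conjecture holds for triangle points. Any counterexample must have $\mathrm{Net}(\mathbf c)$ strictly larger than the optimum of the relaxation.

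Theorem 5.3 also bears on the question of [11]. If the Benoit–Boyd conjecture is true, then vertices that are not fractional negligible come within $O(\log n/n^2)$ of $\alpha_n$. They could then not be excluded as maximizers by their first-order speed of convergence alone.

Our proof uses the fact that a $1/2$-triangle can be replaced by a star of the same cost. This replacement is not available for longer cycles, which leaves the following natural case open.

**Question 1** For $n\ge6$, does $\mathrm{Gap}^+(\mathbf x)\le\beta_n$ hold for all half-integral square points and all half-integral cycle cut points of $P^n_{\rm SEP}$?
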